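# The Worst-Case Load Curve of Loss-Minimizing Energy Storage in Resistive Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimally operated storage is expected to flatten the load of a power network. We determine how badly this can fail in the loss-minimizing dynamic optimal power flow problem for resistive networks with ideal batteries and a common upper voltage limit. Over $T$ periods, optimal storage on a star can turn a constant total demand into a peak $H_T=1+\frac12+\dots+\frac1T$ times as large. We prove that the star is essentially the worst network for the entire load duration curve. Suppose that no generator limit or lower voltage limit binds and that marginal losses are at most $\delta<1/(10H_T)$. Then no topology or choice of batteries exceeds the star's total load in its $k$ busiest periods, for any $k$, by more than a factor $1/(1-10\delta H_T)$. If lower voltage limits may bind, the peak can instead be multiplied by nearly $(T+1)/2$.**

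## I. INTRODUCTION

Batteries in a power network serve two purposes that are often treated as one. They reduce line losses, and they reduce the peak that generators must supply. On a single line the two goals agree, because the loss is a convex function of the load. In a network, losses depend on the individual line flows, whereas the peak depends on their total.

Lou and Tan [1] formulated a dynamic Optimal Power Flow (OPF) problem for resistive networks with storage and gave an exact convex relaxation. They interpreted its dual variables as prices that smooth the load curve, and observed valley filling on a 5-bus system, most clearly at small battery cost. Valley filling is also established for electric vehicle charging models in [2], [3]. Sortomme et al. [4] found loss minimization and load flattening to be approximately equivalent on test feeders. On the other hand, price-responsive batteries can create new local peaks, for which Hirth [5] gives an analytical model. We know of no previous sharp worst-case bound on the load curve produced by loss-minimizing storage in a general network.

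This leaves a basic question: how much of the smoothing observed in [1] can be guaranteed? We answer it using the exact nonlinear power flow equations, with zero battery cost and a common upper voltage limit. Let $D^*(1)\ge\dots\ge D^*(T)$ be the sorted values of the total demand, and define its *Copson transform*

$$C(t)=\sum_{j=t}^T \frac{D^*(j)}{j}.$$

Our contributions are the following.

1) Suppose that no generator limit or lower voltage limit binds and that the nodal loss prices are at most $\delta<1/(10H_T)$. Then the generation curve is weakly majorized by $C/(1-10\delta H_T)$, whatever the topology, capacities, rate limits and initial charges (Theorem 1). A second bound, which counts part of the losses as demand, holds for all $\delta$ and $T$ (Theorem 2).

2) For every $D^*$, a star with identical lines and identical batteries attains $C$ (Theorem 3). As $\delta\to0$, it is therefore worst for all increasing convex generation costs at once. The sharp factor is $H_T$ for the peak and, over all horizons, $4$ for quadratic cost.

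3) Binding lower voltage limits can raise the peak factor to nearly $(T+1)/2$, even if idle batteries would satisfy those limits (Theorem 4).

The star example uses the same pile-up as the lower bound for the Average Rate rule in speed scaling [6]. Harmonic kernels also govern Häggström's pairwise averaging process [7]. The main work here is the converse for arbitrary networks, in which batteries interact and can feed one another. Our choice of test vectors was guided by the theory of invariant convex sets for monotone operators [8], although no result of that theory is needed.

## II. System Model and Problem Formulation

Consider a connected network with generation buses $\mathcal G\neq\emptyset$, demand buses $\mathcal D$, line conductances $Y_{ij}>0$ and Laplacian $(LV)_i=\sum_jY_{ij}(V_i-V_j)$. Sums indexed by $ij$ count each line once. In period $t$, the power absorbed by bus $i$ and the total loss are

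$$x_i(t)=-V_i(t)\,(LV(t))_i,\qquad \ell(t)=\sum_{ij}Y_{ij}(V_i(t)-V_j(t))^2=-\sum_ix_i(t).$$

The battery at bus $i$ has level $b_i(t)$ and charge rate $r_i(t)$. The dynamic OPF problem is

$$
\begin{aligned}
\text{minimize }\ &\textstyle\sum_{t=1}^T\ell(t)\\
\text{subject to }\ &-x_i(t)\le\bar p_i(t)-r_i(t),\qquad \underline V_i\le V_i(t)\le1,\\
&b_i(t+1)\le b_i(t)+r_i(t),\qquad b_i(1)=B_i^0,\\
&0\le b_i(t)\le B_i,\qquad \underline r_i\le r_i(t)\le\bar r_i,
\end{aligned}\tag{1}
$$

where $\underline V_i>0$, $\underline r_i\le0\le\bar r_i$, and the level bounds also apply at $T+1$. At a demand bus, $d_i(t)=-\bar p_i(t)\ge0$ is the demand. We allow zero demands, capacities and initial charges.

This is problem (7) of [1] with a common upper voltage limit and zero battery cost. A positive battery cost makes batteries charge even without demand, so it admits no bound in terms of demand alone.

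We compare the total generation with the total demand:

$$G(t)=-\sum_{i\in\mathcal G}x_i(t),\qquad D(t)=\sum_{i\in\mathcal D}d_i(t).$$

Let $\lambda_i(t)\ge0$ be the multiplier of the nodal power constraint. This *price* is the marginal loss caused by demand at bus $i$.

*Definition 1:* An optimal solution of (1) is *$\delta$-regular* if no lower voltage limit is attained and it has KKT multipliers with $\lambda_i(t)=0$ on $\mathcal G$ and $\lambda_i(t)\le\delta$ on $\mathcal D$.

The condition on $\mathcal G$ holds whenever the generator limits are slack. Sections III and IV concern a fixed $\delta$-regular solution. We write $\langle f,g\rangle=\sum_tf(t)g(t)$ and

$$\pi_i=1+\lambda_i,\qquad q_i=\tfrac12(1-1/\pi_i).$$

Note that $q_i$ is a strictly increasing function of $\lambda_i$.

## III. Coupling over Space and Time via Lagrange Duality

### A. Coupling over space

In each period, stationarity in $V_i$ gives

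$$\sum_jY_{ij}\big(2\pi_iV_i-(\pi_i+\pi_j)V_j\big)\le0,\quad\text{with equality if }V_i<1.\tag{2}$$

*Lemma 1:* Without changing $x$ or $\lambda$, we may assume that $\pi_iV_i^2\ge1$ at every bus. At each demand bus we may also assume that $x_i=d_i+r_i$, that $b_i(t+1)=b_i(t)+r_i(t)$, and that $r_i(t)\le0$ whenever $\lambda_i(t)=0$.

*Proof:* Fix a period and suppose that $u_i=\sqrt{\pi_i}V_i$ has a minimum below $1$ at bus $i$. Then $V_i<1$, and (2) becomes

$$\sum_jY_{ij}\Big(u_i-\frac{\pi_i+\pi_j}{2\sqrt{\pi_i\pi_j}}\,u_j\Big)=0.$$

Every term is nonpositive, so all neighbors have the same $u$ and $\pi$ as bus $i$. By connectivity, all voltages are equal and all prices vanish. We may then raise all voltages in this period to $1$.

Now fix a demand bus. By the KKT conditions, its schedule minimizes $\langle\lambda,r\rangle$ over the battery constraints. Put $\hat r=x-d\ge r$. Where $\lambda>0$, we have $\hat r=r$. Where $\lambda=0$, we have $V=1$, so $x\le0$ and $\hat r\le0$.

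Thus $\hat r$ satisfies the rate limits, has the same cost as $r$, and yields levels $\hat b(t)=b(1)+\sum_{s<t}\hat r(s)\ge b(t)$. Suppose that $\hat b$ exceeds $B$ somewhere. Curtailing each charge when the battery fills keeps the level at least $b$, so it is feasible. It is strictly cheaper, because charging occurs only at positive prices. This contradiction shows that we may replace $(r,b)$ by $(\hat r,\hat b)$. ■

In particular, $V_i=1$ on $\mathcal G$. Let $R(t)=\sum_{i\in\mathcal D}|r_i(t)|$ denote the total battery power.

*Lemma 2:* In each period and at every bus,

$$\pi_ix_i\ge\tfrac12\sum_jY_{ij}V_iV_j(\lambda_i-\lambda_j).\tag{3}$$

If $\delta\le1/7$, then the residual $e=Lq-x$ satisfies

$$E(t):=\sum_i|e_i(t)|\le5\delta\,(D(t)+R(t)).\tag{4}$$

*Proof:* Multiplying (2) by $V_i/2$ gives (3). With $y_i=\pi_iV_i\ge1$, inequality (3) can be written as

$$x_i=V_i\sum_jY_{ij}\,y_j(q_i-q_j)+\nu_i,\qquad\nu_i\ge0.\tag{5}$$

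Let $\Delta$ denote the difference across a line, and put

$$Q=\sum_{ij}Y_{ij}\,\Delta\pi\,\Delta q,\qquad S=\sum_i\lambda_i|x_i|\le\delta(D+R).$$

Summing (5) over $i$ gives $\sum_i\nu_i\le Q-\ell$. Multiplying (3) by $2q_i$, summing, and using $V_iV_j\ge1/(1+\delta)$ gives $Q\le(1+\delta)S$.

Rearranging (5), we obtain

$$(Lq)_i=\frac{x_i-\nu_i}{\pi_iV_i^2}+\frac1{y_i}\sum_jY_{ij}(y_i-y_j)(q_i-q_j).$$

Since $1\le\pi_iV_i^2\le1+\lambda_i$, it follows that

$$E\le S+Q-\ell+2\sum_{ij}Y_{ij}|\Delta y\,\Delta q|.$$

Orient each line so that $\pi_i\ge\pi_j$. Then $\Delta y=V_i\Delta\pi+\pi_j\Delta V$ and $(\pi_j\Delta q)^2\le\frac12\Delta\pi\Delta q$. Hence

$$2|\Delta y\,\Delta q|\le\tfrac52\Delta\pi\Delta q+(\Delta V)^2,$$

and so $E\le S+\frac72Q\le5S$. ■

### B. Coupling over time

Fix a demand bus and drop its index. Extend $\lambda,r,d,e$ by zero beyond $T$. Linear programming duality gives storage prices $\mu(t)\ge0$, zero beyond $T$, such that

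$$
\begin{aligned}
\lambda(t)<\mu(t)&\Rightarrow r(t)=\bar r,&\qquad \mu(t)<\mu(t+1)&\Rightarrow b(t+1)=B,\\
\lambda(t)>\mu(t)&\Rightarrow r(t)=\underline r,& \mu(t)>\mu(t+1)&\Rightarrow b(t+1)=0.
\end{aligned}\tag{6}
$$

The right column is Lemma 1 of [1] at zero battery cost.

The next two lemmas use only (6) and the battery constraints with exact dynamics. These are preserved by the *reflection*

$$(\lambda,\mu,r,b,\underline r,\bar r)\mapsto(-\lambda,-\mu,-r,B-b,-\bar r,-\underline r).$$

For a set $A$ of periods, write $r(A)=\sum_{s\in A}r(s)$.

*Lemma 3:* Let $J$ be a finite interval and $h\in\mathbb R$. Then $r(J\cap\{\lambda>h\})\le0$ if the battery starts $J$ full, or ends $J$ empty, or $\mu\le h$ somewhere in $J$.

*Proof:* Consider the maximal subintervals of $J$ on which $\mu>h$. By (6) and the hypothesis, each starts full or ends empty, so its total charge is nonpositive. Removing its periods with $\lambda\le h$ removes only terms $r=\bar r\ge0$. Outside these subintervals, $\lambda>h$ implies $r=\underline r\le0$. ■

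*Lemma 4:* For a finite interval $J$, let $A_<$ and $A_>$ be the sums of $r(s)-r(s')$ over the pairs $s<s'$ in $J$ with $\lambda(s)<\lambda(s')$ and $\lambda(s)>\lambda(s')$, respectively. Then $A_<\ge0\ge A_>$.

*Proof:* By reflection it suffices to treat $A_<$. We use induction on $|J|$.

If $\mu$ is nonincreasing on $J$, each relevant pair has $\lambda(s)<\mu(s)$ or $\lambda(s')>\mu(s')$. Thus $r(s)=\bar r$ or $r(s')=\underline r$, and every term is nonnegative.

Otherwise, split $J$ into $J_1,J_2$ at a rise of $\mu$, where the battery is full. Pairs within one part contribute a nonnegative amount by induction. The other pairs contribute

$$\sum_{s'\in J_2}r\big(J_1\cap\{\lambda<\lambda(s')\}\big)-\sum_{s\in J_1}r\big(J_2\cap\{\lambda>\lambda(s)\}\big),$$

which is nonnegative by Lemma 3 and its reflection. ■

The following lemma is the source of the sharp constants. For $z\in\mathbb R_+^T$, let $\operatorname{av}_{[a,s]}z$ be its average on $[a,s]$, and define the one-sided maximal function

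$$Mz(s)=\max_{1\le a\le s}\operatorname{av}_{[a,s]}z.$$

*Lemma 5:* Let $g\in\mathbb R^T_+$ and $W=\{z\ge0:Mz\le Mg\}$. Among the maximizers of $\langle z,q\rangle$ over the polytope $W$, let $z$ have least Euclidean norm. Then $\langle z,r\rangle\le0$.

*Proof:* *Step 1: exchanges.* Call $[a,c]$ *tight* if $\operatorname{av}_{[a,c]}z=Mg(c)$. No interval ending at $c$ then has a larger average. Consequently,

$$\operatorname{av}_{[\alpha,a-1]}z\le Mg(c)\le\operatorname{av}_{[a,s]}z\qquad(\alpha<a\le s\le c).\tag{7}$$

Suppose that $t<s$, $\lambda(t)\le\lambda(s)$ and $z(t)>z(s)$. Then some tight interval contains $s$ but not $t$. Otherwise, moving a little weight from $t$ to $s$ would preserve feasibility and optimality while reducing the norm.

*Step 2: blocks and pieces.* Where $\mu=0$, we have $r\le0$ by (6) and Lemma 1. Partition the other periods into maximal intervals on which $\mu$ is positive and nondecreasing, called *blocks*. Each block ends empty, so every suffix of a block has nonpositive total charge.

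Cut a block into *pieces* by repeatedly removing a prefix on which the average of $z$ is smallest. The averages of successive pieces are nonnegative and nondecreasing. The step function $\hat z$ formed from them (the isotonic regression of $z$) therefore satisfies $\sum\hat zr\le0$ on the block.

It remains to prove $\sum_P(z-m)r\le0$ for a piece $P$ with first period $\alpha$ and average $m$. By construction, every prefix of $P$ has average at least $m$. Since $\sum_P(z-m)=0$,

$$\sum_P(z-m)r=-\int_{\underline r}^{\bar r}\sum_{s\in P_\rho}(z(s)-m)\,d\rho,\qquad P_\rho=\{s\in P:r(s)<\rho\}.$$

We show that the inner sum is nonnegative for $\underline r<\rho<\bar r$.

*Step 3: covering.* We claim that every $s\in P_\rho$ is the right end of an interval $J\subseteq P$ such that

$$\operatorname{av}_Jz\ge m\quad\text{and}\quad z\le m\text{ on }J\setminus P_\rho.$$

If $z(s)\ge m$, take $J=\{s\}$. Otherwise, let $t<s$ be the last period of $P\setminus P_\rho$ before $s$ with $z(t)>m$. If there is none, take $J=[\alpha,s]$.

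If $t$ exists, then $r(t)>\underline r$ and $r(s)<\bar r$, so $\lambda(t)\le\mu(t)\le\mu(s)\le\lambda(s)$. Step 1 gives a tight interval $[a,c]$ with $t<a\le s\le c$. By (7) and the choice of $t$, the interval $J=[a,s]$ proves the claim.

Each such interval satisfies $\sum_{J\cap P_\rho}(z-m)\ge0$. Choosing them from right to left covers $P_\rho$ by disjoint intervals, which completes the proof. ■

## IV. Bounds on the Load Curve

### A. Total battery power

The residual in (4) involves $R$, which includes power passed from one battery to another. We first bound this quantity. Put $F=D+E$.

*Lemma 6:* For every $t$,

$$R(t)\le F(t)+\sum_{j=2}^{T}\frac2j\,F(t+j-1).$$

*Proof:* Fix $n\ge2$ and $J=[t,t+n-1]$, and define

$$m_{i,n}=\sum_{s<s'\text{ in }J}\big(r_i(s)-r_i(s')\big).$$

For a demand bus, write $m_{i,n}=A_<+A_>+A_=$, where $A_=$ collects the pairs with equal prices. Let $\sigma_i(s,s')$ be the sign of $q_i(s')-q_i(s)$, and give tied pairs the sign of $A_=$. Put $\sigma_i=0$ on $\mathcal G$. By Lemma 4,

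$$\sum_{s<s'}\sigma_i(s,s')\big(r_i(s)-r_i(s')\big)=|A_<|+|A_>|+|A_=|\ge|m_{i,n}|.$$

For a fixed pair, let $a=q(s')-q(s)$. Then

$$\sum_i\sigma_i(La)_i=\sum_{ij}Y_{ij}(\sigma_i-\sigma_j)(a_i-a_j)\ge0.$$

Since $Lq=r+d+e$ on $\mathcal D$, this gives $\sum_{i\in\mathcal D}\sigma_i(r_i(s)-r_i(s'))\le F(s)+F(s')$. Summing over pairs, we get

$$\sum_{i\in\mathcal D}|m_{i,n}|\le(n-1)\sum_{s\in J}F(s).\tag{8}$$

Next, we have the identity

$$r_i(t)=\sum_{n\ge2}\frac{2\,m_{i,n}}{(n-1)n(n+1)}.\tag{9}$$

Indeed, $r_i$ has finite support, and $r_i(t+j-1)$ has coefficient $n+1-2j$ in $m_{i,n}$ for $j\le n$. For $j=1$, its total coefficient is $\sum_{n\ge2}\frac2{n(n+1)}=1$. For $j\ge2$ it is zero, because

$$\sum_{n\ge j}\frac1{(n-1)n}=\frac1{j-1}=\sum_{n\ge j}\frac{2j}{(n-1)n(n+1)}.$$

Combining (8) and (9) gives $F(t+j-1)$ the coefficient $\sum_{n\ge\max(j,2)}\frac2{n(n+1)}=2/\max(j,2)$. ■

### B. The load duration curve

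*Theorem 1:* Consider a $\delta$-regular solution of (1) with $10\delta H_T<1$. For every set $A$ of $k$ periods,

$$\sum_{t\in A}G(t)\le\frac1{1-10\delta H_T}\sum_{t=1}^kC(t).$$

In particular, $\max_tG(t)\le H_T\max_tD(t)/(1-10\delta H_T)$.

*Proof:* Let $g=\mathbf 1_A$. At each demand bus take $z_i$ from Lemma 5. At each generation bus take $z_i=g\in W$. Since $q_i=0$ on $\mathcal G$, every $z_i$ maximizes $\langle\cdot,q_i\rangle$ over the same set $W$. Hence

$$0\le\sum_{ij}Y_{ij}\langle z_i-z_j,q_i-q_j\rangle=\sum_i\langle z_i,x_i+e_i\rangle.$$

Using Lemma 5 and $0\le z_i\le Mg$, we obtain

$$\langle g,G\rangle\le\langle Mg,F\rangle.\tag{10}$$

For $\theta>0$, the set $\{Mg\ge\theta\}$ can be covered from right to left by disjoint intervals in which $A$ has density at least $\theta$. It therefore has at most $k/\theta$ elements. Thus the $j$-th largest value of $Mg$ is at most $\min(1,k/j)$.

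Define the norm

$$\|f\|=\sum_{j=1}^T|f|^*(j)\min(1,k/j),$$

where $|f|^*$ is the decreasing rearrangement of $|f|$. Then $\langle Mg,F\rangle\le\|F\|$ and $\|D\|=\sum_{t\le k}C(t)$.

This norm is monotone in $|f|$ and does not increase under shifts padded with zeros. Lemma 6 gives $\|R\|\le(2H_T-1)\|F\|$, so $\|D+R\|\le2H_T\|F\|$. As $\delta<1/10$, we may apply (4) to get

$$\|F\|\le\|D\|+10\delta H_T\|F\|.$$

Together with (10), this proves the theorem. ■

*Remark 1:* Put $\kappa=1/(1-10\delta H_T)$. Theorem 1 says that $G$ is weakly majorized by $\kappa C$. Equivalently [9],

$$\sum_t\phi(G(t))\le\sum_t\phi(\kappa C(t))$$

for every increasing convex $\phi$. Copson's inequality [10] states that $\|C\|_p\le p\|D\|_p$ for $1\le p<\infty$. The constant $p$ is approached by $D^*(j)=j^{-1/p}$ as $T\to\infty$. Hence $\|G\|_p\le\kappa p\|D\|_p$.

### C. A peak bound for all price ranges

For $T=24$, Theorem 1 requires $\delta$ to be below about $2.6\%$. The next theorem has no such restriction.

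*Theorem 2:* Every $\delta$-regular solution of (1) satisfies, for all $t$,

$$G(t)\le(1+\delta)^3\sum_{s=t}^T\frac{D(s)+\frac12\ell(s)}{s-t+1}.$$

*Proof:* Discarding the periods before $t$ preserves (3) and (6), so assume $t=1$. For a demand bus, $h\ge0$ and $\beta\in[0,1]$, define on $[1,T]$

$$z^{h,\beta}(s)=\begin{cases}1/s,&\lambda(s)>h,\\ \min(1/s,\beta),&\lambda(s)=h,\\ 0,&\lambda(s)<h.\end{cases}$$

*Step 1: if $z=z^{h,\beta}$ has $\sum_sz(s)\le1$, then $\langle\pi z,r\rangle\le0$.* We have $\pi z=z+\int_0^\infty z\mathbf 1_{\{\lambda>h'\}}\,dh'$, and each integrand is $z$ or $z^{h',0}\le z$. It therefore suffices to prove $\langle z,r\rangle\le0$. If $h=0$, Lemma 1 lets us take $\beta=0$.

For $0<\theta<1$, let $J_\theta=\{s\le T:1/s>\theta\}$. Then $\{z>\theta\}=J_\theta\cap\{\lambda>h_\theta\}$, where $h_\theta=h$ if $\theta\ge\beta$, and $h_\theta$ is a positive number slightly below $h$ otherwise. If every such set has nonpositive total charge, integration over $\theta$ proves the claim.

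Otherwise, Lemma 3 gives a $\theta$ such that $\mu>h_\theta$ on $J_\theta$ and the battery does not end $J_\theta$ empty. Let $[1,n]$ be the longest initial interval on which $\mu>h_\theta$. It ends empty, so $n\notin J_\theta$ and $1/n\le\theta$.

Every $s\le n$ with $r(s)<\bar r$ has $\lambda(s)\ge\mu(s)>h_\theta$, and hence $z(s)\ge\min(1/s,\theta)\ge1/n$. Therefore

$$\langle z,r\rangle\le\bar r-\langle z,\bar r-r\rangle\le\bar r-\frac1n\sum_{s\le n}(\bar r-r(s))=-\frac{b(1)}n\le0.$$

*Step 2: choice of weights.* Let $c(h)=(1+h)/(1+\delta)^2$. At each demand bus choose $h_i\in[0,\delta]$ and $z_i=z^{h_i,\beta_i}$ such that

$$\sum_sV_i(s)^2z_i(s)=c(h_i).\tag{11}$$

To see that this is possible, increase $h$ from $0$ to $\delta$, lowering $\beta$ from $1$ to $0$ at each price value. The left side moves continuously from at least $1/(1+\delta)$ to $0$.

Since $V_i^2\ge1/(1+\delta)$, equation (11) gives $\sum_sz_i(s)\le1$. On $\mathcal G$ take $h_i=0$ and $z_i=c(0)\mathbf 1_{\{1\}}$, which also satisfies (11).

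*Step 3: summation over lines.* In each period, the threshold form of the weights gives

$$(z_i-z_j)(\lambda_i-\lambda_j)\ge(z_i-z_j)(h_i-h_j).$$

By (11),

$$\sum_sV_iV_j(z_i-z_j)=\frac{h_i-h_j}{(1+\delta)^2}+\sum_s(V_j-V_i)(V_iz_i+V_jz_j).$$

Put $U_{ij}=\sum_s(V_i(s)-V_j(s))^2/s$. By Cauchy–Schwarz and (11), the last sum has absolute value at most $2\sqrt{U_{ij}/(1+\delta)}$. Minimizing over $h_i-h_j$ yields

$$\sum_sV_iV_j(z_i-z_j)(\lambda_i-\lambda_j)\ge-(1+\delta)U_{ij}.$$

Multiply (3) by $z_i$, sum over buses and periods, and apply Step 1:

$$-\frac{1+\delta}2\sum_s\frac{\ell(s)}s\le\sum_i\langle\pi_iz_i,x_i\rangle\le(1+\delta)\sum_s\frac{D(s)}s-\frac{G(1)}{(1+\delta)^2}.$$

Rearranging proves the theorem. ■

## V. Worst-Case Examples

Both examples have one generator, with ample capacity and no battery. Suppose that a line of conductance $Y$ delivers power $f\ge0$ from a bus of voltage at most $1$. Its receiving voltage is at most $v(f)$ and its loss is at least $\psi(f)$, where

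$$v(f)=\tfrac12\Big(1+\sqrt{1-4f/Y}\Big),\qquad\psi(f)=\frac{f^2}{Yv(f)^2}=Y(1-v(f))^2.$$

Both bounds are attained with sending voltage $1$. The function $\psi$ is increasing and strictly convex on $[0,Y/4]$. We extend it by zero to $f<0$.

### A. The star attains the bound

*Theorem 3:* Let $D(1)\ge\dots\ge D(T)\ge0$ and $\delta>0$. There is a star with identical lines, identical batteries at its leaves and total demand $D$ that has a $\delta$-regular optimum. Every optimum of this instance satisfies $G(t)\ge C(t)$ for all $t$.

*Proof:* Join $T$ leaves to the generator by lines of conductance $Y>4D(1)$, and set $\underline V_i=1/2$. Leaf $j$ demands $D(j)$ in period $j$ and nothing otherwise. Its battery is initially empty, with capacity and rate limits of magnitude $D(1)$.

Feasibility requires $\sum_{t\le j}x_j(t)\ge D(j)$. By Jensen's inequality, line $j$ loses at least $j\psi(D(j)/j)$. Equality is feasible on all lines at once, and it forces $x_j(t)=D(j)/j$ for $t\le j$ and $x_j(t)=0$ afterwards. Hence $G(t)\ge\sum_jx_j(t)=C(t)$.

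Take generator voltage $1$, leaf voltages $V_j=v(x_j)$, and $\mu_j=\lambda_j=1/(2V_j-1)-1$. Condition (2) holds with equality at the leaves. It holds at the generator because $(1+\pi_j)V_j=(1+\pi_j)^2/(2\pi_j)\ge2$. Condition (6) holds because $\mu_j$ changes only by falling after period $j$, when the battery is empty. These prices tend to zero as $Y\to\infty$, so the solution is $\delta$-regular for large $Y$. ■

*Remark 2:* Theorems 1 and 3 determine the worst case of every increasing convex generation cost as $\delta\to0$. For constant demand, idle batteries give a perfectly flat generation curve on the star. Optimal operation multiplies its peak by about $H_{24}\approx3.78$ with hourly periods over a day, and by about $H_{96}\approx5.15$ with quarter-hour periods. The same example shows that the prefactor in Theorem 2 cannot be less than $1$. At $\delta=0.05$, that prefactor is below $1.16$.

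*Remark 3:* Logarithmic growth does not depend on starting empty. Let $T=2n+1$. Give leaf $j\le n$ unit demand in periods $n+1\pm j$ and an initially full battery with capacity $1-1/(2j)$ and unit rate limits. The same convexity argument shows that it draws $1/(2j)$ in each of the $2j+1$ periods from its first demand to its second. Thus $G(n+1)\ge H_n/2$, although $D\le1$ and $D(n+1)=0$.

### B. Binding voltage limits

*Theorem 4:* For every $T\ge2$, $v_0\in(1/2,1)$ and $\varepsilon>0$, there is a radial instance of (1) with voltage band $[v_0,1]$ and $1\le D(t)\le1+\varepsilon$ such that:

1) idle batteries are feasible with $G(t)\le1+\varepsilon$ for all $t$;
2) every optimum has $G(1)\ge(T+1)/2-\varepsilon$.

*Proof:* Start with the star of Theorem 3 for $D\equiv1$. Fix $Y$ so large that $v(1)>v_0$ and $\psi(1)<\varepsilon/2$. Attach to each leaf $j$ a bus $j'$ without storage, using a line of small conductance $\eta$. Put

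$$V^\circ=\frac{Y+\eta v_0}{Y+\eta}.$$

Bus $j'$ demands $\eta v_0(V^\circ-v_0)$ in the periods $1<t<j$ and nothing otherwise.

In those periods, the voltages $(1,V^\circ,v_0)$ along branch $j$ serve this demand with an idle battery and draw at most $\eta$ from the generator. Idle batteries are therefore feasible with $G\le1+\psi(1)+T\eta$, and $1\le D\le1+T\eta$.

Consider any feasible solution, and let $f_j(t)$ be the power delivered by the line from the generator to bus $j$. The function $V'\mapsto V'(V_j-V')$ decreases for $V'\ge v_0$. Serving $j'$ therefore forces $V_j(t)\ge V^\circ$ for $1<t<j$. In these periods,

$$f_j(t)\le Y(1-V^\circ)\le\eta.$$

Since $j'$ cannot supply power, it follows that

$$f_1(1)\ge1,\qquad f_j(1)+f_j(j)\ge1-T\eta\quad(j\ge2).$$

The total loss is at least $\psi(f_1(1))+\sum_{j\ge2}[\psi(f_j(1))+\psi(f_j(j))]$. On the other hand, charging each battery $j\ge2$ by $1/2$ in period $1$ and discharging it in period $j$ is feasible. That schedule loses at most $\psi(1)+2(T-1)\psi(1/2)+T^2\eta$.

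As $\eta\to0$, strict convexity forces $f_j(1)\to1/2$ for all $j\ge2$, uniformly over optimal solutions. Since $G(1)\ge\sum_jf_j(1)$, a small enough $\eta$ proves the theorem. ■

## VI. Conclusion

We showed that the load smoothing observed for the dynamic OPF problem in [1] cannot be made into a general guarantee for the total load. With slack generator and lower voltage limits and vanishing marginal losses, the best possible guarantee is weak majorization by the Copson transform of the sorted demand. A star attains it, and no meshed topology or choice of batteries does worse. Binding lower voltage limits can make the peak factor linear in the horizon.

For fixed $\delta$ and very long horizons, Theorem 1 does not apply and Theorem 2 involves the losses. We leave open whether a logarithmic bound in terms of demand alone holds in that regime.
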